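# The Price of Invariance for Scoring Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score differences between competing forecasts should not depend on the origin or the unit of measurement. For the pair (Value at Risk, Expected Shortfall) and other equivariant functionals, this requirement is known to conflict with strict consistency. We ask whether the conflict disappears when finitely many auxiliary quantities are reported as well, and how many are needed. We show that it disappears for every closed group of affine maps and every equivariant functional with a non-negative strictly consistent scoring function of polynomial growth. No smoothness is required. For observations in $\mathbb R^d$, it suffices to report $d$ auxiliary numbers for translations, $d+1$ for similarities, and $d(d+3)/2$ for the affine group. Under the usual regularity conditions of M-estimation, these numbers cannot be lowered, and the last two are needed already for the mean of integrable distributions. For Expected Shortfall, Range Value at Risk and discrete spectral risk measures, each reported with its quantiles, we give explicit location-scale invariant scores with a single auxiliary component.

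*Keywords:* Consistency; Elicitation complexity; Equivariance; Expected Shortfall; M-estimation; Scoring functions

## 1. Introduction

Temperatures are recorded in Celsius or in Fahrenheit. The outcome of an investment is recorded as a terminal value or as a profit, and in one currency or another. Such conventions carry no information about the future, and most quantities that one predicts, such as means, quantiles and risk measures, are simply converted along with the data. The scores used to compare predictions are less obliging. After a change of origin or unit, the same forecasts and the same observations may produce a different winner.

For some functionals, no choice of a consistent scoring function removes the dependence on these conventions. This suggests two questions:

(i) Can the dependence be removed by asking the forecaster for some additional numbers?

(ii) If so, how many numbers are needed?

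We work in the setting of Gneiting (2011) and Fissler and Ziegel (2019), with the following ingredients:

(a) a closed group $G$ of invertible affine maps of the observation domain $\mathbb R^d$;

(b) a class $\mathcal F$ of distributions on $\mathbb R^d$ which contains the image measure $gF$ whenever $F\in\mathcal F$ and $g\in G$;

(c) a Borel action domain $\mathsf A\subseteq\mathbb R^k$ on which $G$ acts continuously;

(d) a functional $T\colon\mathcal F\to\mathsf A$ which is *equivariant*, that is, $T(gF)=gT(F)$.

A scoring function is a Borel map $S\colon\mathsf A\times\mathbb R^d\to\mathbb R$ for which all expected scores $\bar S(x,F)=\mathbb E_FS(x,Y)$ exist and are finite. It is *strictly $\mathcal F$-consistent* for $T$ if $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ for each $F\in\mathcal F$. It has *$G$-invariant score differences* if
$$
S(gx,gy)-S(gx',gy)=S(x,y)-S(x',y)\qquad\text{for all } g,x,x',y. \tag{1.1}
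$$

**Definition 1.1** (Invariant extension). A *$G$-invariant extension of $T$ with $m$ auxiliary components* consists of

- a set $\hat{\mathsf A}\subseteq\mathsf A\times\mathbb R^m$ with a continuous action of $G$ that commutes with the projection $\Pi$ onto $\mathsf A$;
- an equivariant functional $\hat T=(T,R)\colon\mathcal F\to\hat{\mathsf A}$;
- a strictly $\mathcal F$-consistent scoring function $\hat S$ for $\hat T$ with $G$-invariant score differences.

We call the smallest possible $m$ the *price of invariance*.

Previous work has mostly asked whether the price is zero. Savage (1971) singled out the squared loss for the mean by translation invariance. Nolde and Ziegel (2017) determined the scores with positively homogeneous differences for Value at Risk (VaR), for expectiles, and for the pair of VaR and Expected Shortfall (ES). Fissler and Ziegel (2019, Section 4) treated equivariance systematically. Under regularity conditions, their Proposition 4.10 shows that $(\mathrm{VaR},\mathrm{ES})$ has a strictly consistent score with translation invariant differences only if $\mathrm{VaR}-\mathrm{ES}$ is bounded on $\mathcal F$. Even then, homogeneity is impossible. Fissler and Ziegel (2021, Section 4) reach a similar conclusion for Range Value at Risk.

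Enlarging a functional is the established remedy for a lack of elicitability, and its cost is measured by elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). Definition 1.1 transfers this idea to invariance. The closest precedents we know of are the score of Dawid and Sebastiani (1999), the scaled scoring rules of Bolin and Wallin (2023), and joint M-estimation of location and scale (Huber and Ronchetti, 2009). The first two divide a score by its predicted expectation. This yields invariance when the original score changes only by a constant factor under the group. The difficulty in the general case is that the original score need not have any symmetry at all.

Section 2 answers question (i) affirmatively (Theorem 2.3). The forecaster reports a coordinate system together with the forecast and is evaluated in coordinates close to it. The number of auxiliary components depends on the group only, and not on $T$ or $k$. Section 3 shows that this number is optimal among regular extensions (Theorem 3.4 and Proposition 3.6). It also shows that the price can depend on the tails: for the mean and the affine group, it rises by exactly $d$ when infinite variances are admitted. Section 4 gives closed-form scores with one auxiliary component for quantile-based risk measures.

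Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, and $\langle y\rangle=(1+|y|^2)^{1/2}$. For $p\ge1$, the class $\mathcal F_p$ consists of all distributions on $\mathbb R^d$ that have a finite $p$th moment and are not concentrated on an affine hyperplane.

## 2. Existence of invariant extensions

### 2.1. Frames

Let $\Gamma$ be one of the following groups of maps $y\mapsto My+c$. Each contains the orthogonal group $O(d)$.

| $\Gamma$ | $M$ | $c$ | $m(\Gamma)$ |
|---|---|---|---|
| motions | orthogonal | arbitrary | $d$ |
| linear similarities | positive multiple of an orthogonal matrix | $0$ | $1$ |
| similarities | positive multiple of an orthogonal matrix | arbitrary | $d+1$ |
| linear group | invertible | $0$ | $d(d+1)/2$ |
| affine group | invertible | arbitrary | $d(d+3)/2$ |

The determinant of an affine map is that of its linear part.

**Definition 2.1** (Frame). A *frame* is an element $\xi\in\Gamma$, where $\xi$ and $o\xi$ are identified for all $o\in O(d)$. An element $g\in\Gamma$ acts on the set $\mathsf X$ of frames by $\xi\mapsto\xi g^{-1}$.

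By polar decomposition, each frame has a unique representative $\xi y=\Theta(y-\mu)$ with $\Theta$ symmetric and positive definite. Thus a frame consists of a location $\mu$ and a scatter matrix $\Theta^{-2}$, both restricted according to $\Gamma$. We regard $\mathsf X$ as an open subset of $\mathbb R^{m(\Gamma)}$.

Let $\mathcal Z$ be the set of maps $Zy=Uy+v$ such that $U$ is symmetric and $\mathrm{id}+sZ\in\Gamma$ for all small $|s|$. This is a vector space of dimension $m(\Gamma)$, and we put $|Z|^2=|U|^2+|v|^2$. Near $Z=0$, the map $Z\mapsto(\mathrm{id}+Z)\xi$ is a chart of $\mathsf X$ at $\xi$. For a function $f$ on $\Gamma$, we write
$$
\partial_Z^if(\xi)=\frac{\mathrm d^i}{\mathrm ds^i}f\big((\mathrm{id}+sZ)\xi\big)\Big|_{s=0}.
$$

### 2.2. Local averaging

Let $G$ be a closed subgroup of $\Gamma$ with left Haar measure $\mathrm dh$. If $S$ is strictly consistent for $T$, then so is $S(h^{-1}x,h^{-1}y)$ for every $h\in G$. For compact $G$, integration over $h$ produces an invariant score. Otherwise the integral usually diverges, and we localize it around a frame. The next lemma provides a weight for which the resulting minimal expected score depends only weakly on the frame. It is a quantitative variant of Bruhat's construction of cutoff functions; see Folland (1995, Section 2.6).

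**Lemma 2.2.** *Let $\mathcal F\subseteq\mathcal F_p$, and let $H\colon\mathcal F\to\mathbb R$ satisfy $0\le H(F)\le C\,\mathbb E_F\langle Y\rangle^p$. Suppose that $h\mapsto H(h^{-1}F)$ is measurable for each $F$. Then, for every $\varepsilon>0$, there is a smooth function $\psi\colon\Gamma\to[0,\infty)$ with $\psi(o\xi)=\psi(\xi)$ for $o\in O(d)$ and with the following properties.*

(i) *For each $\xi\in\Gamma$, the map $h\mapsto\psi(\xi h)$ on $G$ is not identically zero. It vanishes outside a compact set, which can be chosen locally uniformly in $\xi$.*

(ii) *For each $F\in\mathcal F$, the function $\Psi_F(\xi)=\int_G\psi(\xi h)H(h^{-1}F)\,\mathrm dh$ is smooth, and*
$$
|\partial_Z^i\Psi_F(\xi)|\le\varepsilon|Z|^i\,\mathbb E_F\langle\xi Y\rangle^p,\qquad i=1,2,\quad\xi\in\Gamma,\quad Z\in\mathcal Z. \tag{2.1}
$$

*Proof.* Write affine maps as $(d+1)\times(d+1)$ matrices, and set
$$
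N(\xi)=|\xi|+|\xi^{-1}|,\qquad\delta(\xi)=\min_{h\in G}N(\xi h).
$$
The minimum exists because $N$ has compact sublevel sets and $G$ is closed. Both functions are at least $1$ and are invariant under left multiplication by $O(d)$. Moreover, $\delta$ is constant on each coset $\xi G$. In terms of operator norms, $N(\gamma\xi)\le\max(\|\gamma\|,\|\gamma^{-1}\|)N(\xi)$. The same inequality then holds for $\delta$, so $\delta$ is continuous.

For $j\ge1$, choose a smooth function $\psi_j\ge0$ which is positive on the compact set $\{N\le j+1,\ \delta\ge j\}$ and has compact support $L_j\subseteq\{N<j+2,\ \delta>j-1\}$. By averaging, we may take it to be left $O(d)$-invariant. The function $\psi_j$ with $j=\lfloor\delta(\xi)\rfloor$ is positive somewhere on $\xi G$. On the other hand, $\xi G$ meets $L_j$ only if $j-1<\delta(\xi)<j+2$. Hence every sum $\psi=\sum_j\varepsilon_j\psi_j$ with positive coefficients is smooth and satisfies (i), and $\Psi_F$ may be differentiated under the integral.

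Fix $j$. There is a constant $c_j$ such that $|\partial_Z^i\psi_j|\le c_j|Z|^i\mathbb 1_{L_j}$ for $i=1,2$, and such that $\langle\zeta^{-1}z\rangle\le c_j\langle z\rangle$ for all $\zeta\in L_j$ and $z\in\mathbb R^d$. If $\xi h\in L_j$, then $h^{-1}=(\xi h)^{-1}\xi$ gives
$$
H(h^{-1}F)\le Cc_j^p\,\mathbb E_F\langle\xi Y\rangle^p.
$$
If the set $\{h\in G:\xi h\in L_j\}$ contains a point $h_0$, it is contained in $h_0(L_j^{-1}L_j\cap G)$. Its Haar measure is therefore bounded uniformly in $\xi$. It follows that the integral formed with $\psi_j$ satisfies (2.1) with some constant $C_j>0$ in place of $\varepsilon$, where $C_j$ does not depend on $\xi$, $Z$ or $F$. Take $\varepsilon_j=2^{-j}\varepsilon/C_j$. ∎

### 2.3. The extension theorem

**Theorem 2.3.** *Let $G$ be a closed subgroup of $\Gamma$, and let $p\ge1$. Put $r=p+2$ if $\Gamma$ is the group of motions, and $r=p$ otherwise. Let $T$ be an equivariant functional on $\mathcal F\subseteq\mathcal F_r$ with a strictly $\mathcal F$-consistent scoring function satisfying*
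$$
0\le S(x,y)\le C(x)\langle y\rangle^p \tag{2.2}
$$
*for a locally bounded function $C$. Then there are a weight $\psi$ and an equivariant functional $R\colon\mathcal F\to\mathsf X$ such that*
$$
\hat S(x,\xi,y)=\langle\xi y\rangle^r-\log|\det\xi|+\int_G\psi(\xi h)\,S(h^{-1}x,h^{-1}y)\,\mathrm dh \tag{2.3}
$$
*satisfies the following assertions.*

(i) *$\hat S$ has $G$-invariant score differences.*

(ii) *For every fixed frame $\xi$, the score $\hat S(\cdot,\xi,\cdot)$ is strictly $\mathcal F$-consistent for $T$.*

(iii) *$\hat S$ is strictly $\mathcal F$-consistent for $(T,R)$.*

*In particular, the price of invariance is at most $m(\Gamma)$. If $\mathcal F$ is convex, then $R$ is mixture-continuous, that is, continuous along line segments in $\mathcal F$.*

*Proof.* Put $H(F)=\bar S(T(F),F)$. For any fixed $x_0\in\mathsf A$, consistency gives $0\le H(F)\le C(x_0)\mathbb E_F\langle Y\rangle^p$. The map $h\mapsto H(h^{-1}F)=\mathbb E_FS(h^{-1}T(F),h^{-1}Y)$ is measurable by Tonelli's theorem. Let
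$$
K=2(d+1),\qquad\varepsilon=1/(64K^4),
$$
and take $\psi$ from Lemma 2.2. The expression (2.3) does not depend on the representative of $\xi$. It is $\mathcal F$-integrable by (2.2) and Lemma 2.2(i).

Substituting $gh$ for $h$ in the integral yields
$$
\hat S(gx,\xi g^{-1},gy)=\hat S(x,\xi,y)+\log|\det g|,
$$
which proves (i). For each $h$, the unique minimizer of $x\mapsto\bar S(h^{-1}x,h^{-1}F)$ is $T(F)$. Since $\psi(\xi h)>0$ on a non-empty open subset of $G$, (ii) follows.

For (iii), fix $F$ and write $a(z)=\langle z\rangle^r$ and $\nu(\xi)=\mathbb E_F\langle\xi Y\rangle^p$. By (ii), it suffices to show that
$$
\Phi_F(\xi)=\mathbb E_F\hat S(T(F),\xi,Y)=\mathbb E_Fa(\xi Y)-\log|\det\xi|+\Psi_F(\xi)
$$
has exactly one minimizer $R(F)$ in $\mathsf X$. Equivariance of $R$ then follows from (i). The moment assumption allows us to differentiate twice under the expectation.

*Step 1: Existence.* Since $F$ is not concentrated on a hyperplane, $\xi\mapsto\mathbb E_F|\xi Y|$ is a norm on the vector space of all affine maps. Hence, for some $c_F>0$,
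$$
\Phi_F(\xi)\ge c_F\big(|\Theta|+|\Theta\mu|\big)-\log\det\Theta. \tag{2.4}
$$
So the continuous function $\Phi_F$ has compact sublevel sets in $\mathsf X$.

*Step 2: A bound at minimizers.* Suppose that $\Gamma$ is not the group of motions. Then $Z=\mathrm{id}$ belongs to $\mathcal Z$. Convexity of $a$ gives $z\cdot\nabla a(z)\ge a(z)-1$. At a minimizer $\xi$, we therefore have
$$
0=\partial_{\mathrm{id}}\Phi_F(\xi)\ge\nu(\xi)-1-d-\varepsilon\sqrt d\,\nu(\xi).
$$
As $\varepsilon\sqrt d\le1/2$, every minimizer satisfies $\nu(\xi)\le K$.

*Step 3: Curvature.* Still excluding motions, let $\xi$ be any frame with $\nu(\xi)\le K$, and let $Zy=Uy+v$ belong to $\mathcal Z$. Since $p\ge1$,
$$
\nabla^2a(z)=p\langle z\rangle^{p-2}\Big(I+(p-2)\frac{zz^\top}{\langle z\rangle^2}\Big)\succeq\langle z\rangle^{-3}I.
$$
Put $z=\xi Y$. By Markov's inequality, the event $\{\langle z\rangle\le2K\}$ has probability at least $1/2$. On this event, $|Uz+v|^2\ge|v|^2/2-4K^2|U|^2$. Consequently,
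$$
\mathbb E_F\big[\langle z\rangle^{-3}|Uz+v|^2\big]\ge\frac{|v|^2}{32K^3}-\frac{|U|^2}{4K}.
$$
The second derivative of $-\log\det(I+sU)$ at $s=0$ is $|U|^2$. Together with (2.1), this gives
$$
\partial_Z^2\Phi_F(\xi)\ge\frac{|v|^2}{32K^3}+\Big(1-\frac1{4K}\Big)|U|^2-\varepsilon K|Z|^2\ge\frac{|Z|^2}{64K^3}. \tag{2.5}
$$
For motions, we have $U=0$ and $\nabla^2a(z)\succeq(p+2)\langle z\rangle^pI$. Hence $\partial_Z^2\Phi_F(\xi)\ge(p+2-\varepsilon)\nu(\xi)|Z|^2\ge|Z|^2$ at every frame.

*Step 4: Uniqueness.* Suppose that $\xi_0$ and $\xi_1$ are distinct minimizing frames. By polar decomposition, we can choose the representative of $\xi_1$ so that $\xi_1\xi_0^{-1}$ has a symmetric positive definite linear part. Then $Z_0=\xi_1\xi_0^{-1}-\mathrm{id}$ lies in $\mathcal Z\setminus\{0\}$, and
$$
\xi_s=(1-s)\xi_0+s\xi_1=(\mathrm{id}+sZ_0)\xi_0\in\Gamma,\qquad s\in[0,1].
$$
We have $\xi_{s+\tau}=(\mathrm{id}+\tau Z_s)\xi_s$ with $Z_s=Z_0(\mathrm{id}+sZ_0)^{-1}$. The linear part of $Z_s$ is a product of commuting symmetric matrices, so $Z_s\in\mathcal Z\setminus\{0\}$. If $\Gamma$ is not the group of motions, Step 2 and the convexity of $s\mapsto\nu(\xi_s)$ give $\nu(\xi_s)\le K$. In all cases, Step 3 shows that $s\mapsto\Phi_F(\xi_s)$ is strictly convex. This contradicts the minimality of both endpoints and proves (iii).

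Finally, let $F_\lambda$, $\lambda\in[0,1]$, be a line segment in $\mathcal F$. The function $\lambda\mapsto H(h^{-1}F_\lambda)$ is finite and is an infimum of affine functions on $[0,1]$, so it is continuous. By dominated convergence, $\Phi_{F_\lambda}(\xi)$ is jointly continuous in $(\lambda,\xi)$. The bound (2.4) holds uniformly in $\lambda$, so the minimizers stay in a compact set. Being unique, they depend continuously on $\lambda$. ∎

**Remark 2.4.**

(i) Neither continuity of $S$ nor continuity or identifiability of $T$ is assumed. All derivatives in the proof fall on $\psi$ and $a$.

(ii) By Theorem 2.3(ii), a misspecified frame never creates an incentive to misreport $T$. If $G$ acts on $\mathsf A$ by affine maps and $S$ is order-sensitive on line segments in the sense of Fissler and Ziegel (2019, Definition 3.3), then so is every $\hat S(\cdot,\xi,\cdot)$, because each integrand in (2.3) is.

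(iii) When two forecasters report different frames, their score difference also reflects the quality of these frames. When they use a common frame, it compares their forecasts for $T$ alone.

## 3. Lower bounds

### 3.1. Regular extensions

Counting components is meaningful only under some regularity. We use conditions that are standard in the asymptotic theory of M-estimators. Points of $\hat{\mathsf A}$ are denoted by $u$, and $\nabla\hat S$ is the gradient with respect to $u$.

**Definition 3.1** (Regularity). An invariant extension on $\mathcal F=\mathcal F_p$ is *regular* if the following conditions hold.

(R1) The set $\hat{\mathsf A}$ is open in $\mathbb R^{k+m}$, the action $G\times\hat{\mathsf A}\to\hat{\mathsf A}$ is $C^1$, and $\hat T$ is mixture-continuous.

(R2) Each $\hat S(\cdot,y)$ is $C^2$. Its first and second derivatives are bounded by $C(u)\langle y\rangle^p$, with $C$ locally bounded.

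(R3) For each $F$, the Hessian $J(F)$ of $u\mapsto\mathbb E_F\hat S(u,Y)$ at $\hat T(F)$ is positive definite. The components of $\nabla\hat S(\hat T(F),\cdot)$ are linearly independent functions on $\mathbb R^d$.

The first lemma is in the spirit of Osband's principle (Fissler and Ziegel, 2016). It says that a regular extension of a vector of expectations implicitly reports a scalar product on $\mathsf A$.

**Lemma 3.2.** *Let $T(F)=\mathbb E_Ff(Y)$ on $\mathcal F_p$, and let $G$ act on $\mathsf A=\mathbb R^k$ by affine maps with linear parts $\rho(g)$. Every regular invariant extension of $T$ satisfies*
$$
f(y)-T(F)=-\Pi J(F)^{-1}\nabla\hat S(\hat T(F),y),\qquad y\in\mathbb R^d. \tag{3.1}
$$
*Moreover, the positive definite matrix $Q(F)=\Pi J(F)^{-1}\Pi^\top$ depends on $F$ only through $\hat T(F)$, and $Q(gF)=\rho(g)Q(F)\rho(g)^\top$.*

*Proof.* For $\lambda\in[0,1)$, the mixture $(1-\lambda)F+\lambda\delta_y$ lies in $\mathcal F_p$. Let $u_\lambda$ be its image under $\hat T$. Then $u_\lambda\to u_0$ as $\lambda\to0$, and
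$$
(1-\lambda)\mathbb E_F\nabla\hat S(u_\lambda,Y)+\lambda\nabla\hat S(u_\lambda,y)=0.
$$
The implicit function theorem gives $u_\lambda-u_0=-\lambda J(F)^{-1}\nabla\hat S(u_0,y)+o(\lambda)$. Since $\Pi(u_\lambda-u_0)=\lambda(f(y)-T(F))$, we obtain (3.1). By the linear independence in (R3), equation (3.1) determines $\Pi J(F)^{-1}$, and hence $Q(F)$, from $\hat T(F)$.

By (1.1), the difference $\mathbb E_{gF}\hat S(gu,Y)-\mathbb E_F\hat S(u,Y)$ does not depend on $u$. Let $B$ be the derivative of $u\mapsto gu$ at $\hat T(F)$. Second-order expansions at the two minimizers give $B^\top J(gF)B=J(F)$. The last claim follows because $\Pi B=\rho(g)\Pi$. ∎

**Lemma 3.3.** *Let $s\colon\mathbb R^d\to\mathbb R$ be $C^1$ and Lipschitz, with $s(y)\to\infty$ as $|y|\to\infty$. If $Zy=Uy+v$ is non-zero and $U$ is symmetric, then $y\mapsto Zy\cdot\nabla s(y)$ is not an affine function.*

*Proof.* Suppose that it is affine. Since $\mathbb R^d=\ker U\oplus\operatorname{ran}U$, there is a point $y_0$ with $v_0=Zy_0\in\ker U$.

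If $v_0\ne0$, then $Z$ equals $v_0$ on the line $y_0+\mathbb Rv_0$. The derivative of $\tau\mapsto s(y_0+\tau v_0)$ is then affine and bounded, hence constant.

If $v_0=0$, then $U$ has an eigenvector $e$ with eigenvalue $\lambda\ne0$. The function $\lambda\tau\frac{\mathrm d}{\mathrm d\tau}s(y_0+\tau e)$ is affine in $\tau$ and vanishes at $0$. So this derivative is constant as well.

In both cases $s$ is affine on a line, which contradicts $s\to\infty$. ∎

### 3.2. The mean

**Theorem 3.4.** *Let $\Gamma$ be the group of linear similarities, the group of similarities, the linear group or the affine group. The smallest number of auxiliary components in a regular $\Gamma$-invariant extension of the mean on $\mathcal F_1$ is exactly $m(\Gamma)$.*

*Proof.* *Upper bound.* The Bregman score of $\langle\cdot\rangle$,
$$
S(x,y)=\langle y\rangle-\frac{1+x\cdot y}{\langle x\rangle},
$$
is strictly $\mathcal F_1$-consistent for the mean and satisfies $0\le S\le2\langle y\rangle$. Apply Theorem 2.3 with $G=\Gamma$ and $p=1$. Condition (R1) holds by that theorem. Condition (R2) follows by differentiating (2.3), since the Hessian of $\langle z\rangle$ is bounded by $\langle z\rangle^{-1}I$.

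For fixed $\xi$, the integral in (2.3) is a mixture of Bregman scores. Thus $\nabla_x\hat S(x,\xi,y)=B(x,\xi)(x-y)$ with $B(x,\xi)$ positive definite. It follows that $J(F)$ is block diagonal, with blocks $B$ and the Hessian of $\Phi_F$. The latter is positive definite by (2.5).

Substituting $\xi^{-1}h$ for $h$ shows that, up to an affine function of $y$, the score $\hat S(x,\xi,y)$ equals $s(\xi y)$, where
$$
s(z)=\langle z\rangle+\int_\Gamma\psi(h)\langle h^{-1}z\rangle\,\mathrm dh.
$$
Lemma 3.3 applies to $s$. Hence the derivatives of $\hat S$ with respect to the frame are linearly independent modulo affine functions of $y$. The derivatives with respect to $x$ are linearly independent affine functions. This proves (R3).

*Lower bound for the groups without translations.* Consider a regular extension with $m$ auxiliary components, and let $F$ have mean zero. Then all $gF$ have mean zero, so $R(gF)$ determines $Q(gF)$ by Lemma 3.2.

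For $g=\lambda I$, we have $Q(gF)=\lambda^2Q(F)$. So $R$ is not constant, and $m\ge1$.

For the linear group, let $P$ range over the symmetric positive definite matrices, and put $g_P=PQ(F)^{-1/2}$. Then $Q(g_PF)=P^2$. Thus $P\mapsto R(g_PF)$ is injective, and it is continuous because the action is. Invariance of domain yields $m\ge d(d+1)/2$.

*Lower bound for the groups with translations.* Again consider a regular extension with $m$ auxiliary components. Fix $F\in\mathcal F_1$ with mean $t$, and put $u_0=\hat T(F)$. Let $W$ be the vector space spanned by the constant function $1$ and the components of $\nabla\hat S(u_0,\cdot)$. Then
$$
\dim W\le1+d+m. \tag{3.2}
$$
All functions in $W$ are $O(\langle y\rangle)$ by (R2), and $W$ contains the affine functions by (3.1). We shall find $m(\Gamma)$ further independent elements of $W$.

Let $\tau_c$ denote translation by $c$, and define $S'(u,y)=\hat S(\tau_{-y}u,0)$. By (1.1), $S'$ has the same score differences as $\hat S$. If $g\in\Gamma$ has linear part $M$, then $\kappa(g)=\hat S(Mu,0)-\hat S(u,0)$ does not depend on $u$, again by (1.1). The function $\kappa$ is $C^1$ and vanishes on translations. From $\tau_{-gy}\,g=M\tau_{-y}$ we obtain
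$$
S'(gu,gy)=S'(u,y)+\kappa(g). \tag{3.3}
$$
The function $s(y)=S'(u_0,y)$ is $C^1$ by (R1) and (R2). By (3.3),
$$
s(gy)-s(y)=\hat S(g^{-1}u_0,y)-\hat S(u_0,y)+\kappa(g).
$$
Differentiating with respect to $g$ at the identity shows that
$$
\big(y\mapsto Zy\cdot\nabla s(y)\big)\in W \tag{3.4}
$$
for all $Z\in\mathcal Z$, and also for all skew-symmetric linear maps $Z$.

We now check the hypotheses of Lemma 3.3. By (3.4), each bracket in Lagrange's identity
$$
|y|^2|\nabla s|^2=(y\cdot\nabla s)^2+\sum_{i<j}(y_i\partial_js-y_j\partial_is)^2
$$
is $O(\langle y\rangle)$. Hence $\nabla s$ is bounded, and $s$ is Lipschitz. In particular, $S'$ is $\mathcal F_1$-integrable.

By (3.3) and consistency, all $u\in\hat{\mathsf A}$ and $c\in\mathbb R^d$ satisfy
$$
\mathbb E_FS'(u,Y+c)=\mathbb E_FS'(\tau_{-c}u,Y)\ge\mathbb E_Fs(Y). \tag{3.5}
$$
For a unit vector $e$ and small $\lambda>0$, put $u=u_0+\lambda J(F)^{-1}\Pi^\top e$. Taylor's formula, (3.1) and (R2) give
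$$
S'(u,y)\le s(y)-\lambda\,e\cdot(y-t)+C\lambda^2\langle y\rangle,
$$
where $C$ does not depend on $e$, $\lambda$ or $y$. Insert this into (3.5) with $e=c/|c|$. We obtain
$$
\mathbb E_Fs(Y+c)\ge\mathbb E_Fs(Y)+\lambda|c|-C\lambda^2\big(\mathbb E_F\langle Y\rangle+|c|\big).
$$
Fix $\lambda$ so small that $C\lambda\le1/2$. The right-hand side then tends to infinity with $|c|$. Since $s$ is Lipschitz, $\mathbb E_Fs(Y+c)-s(c)$ is bounded in $c$. Hence $s(c)\to\infty$.

By Lemma 3.3, (3.4) defines an injective linear map from $\mathcal Z$ into $W$ modulo the affine functions. Therefore $\dim W\ge1+d+m(\Gamma)$, and (3.2) gives $m\ge m(\Gamma)$. ∎

**Remark 3.5.** On $\mathcal F_2$, the score $(y-x)^\top\Sigma^{-1}(y-x)+\log\det\Sigma$ of Dawid and Sebastiani (1999) is a regular affine invariant extension of the mean with $d(d+1)/2$ auxiliary components.[^1] This is optimal, because the argument above for the linear group does not use $p=1$. Admitting infinite variances thus costs exactly $d$ further components. In the extension (2.3), these form a second location parameter. On the real line, the regular price of location-scale invariance for the mean is one on $\mathcal F_2$ and two on $\mathcal F_1$.

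[^1]: For $d=1$, this score contradicts Proposition 4.9 in the arXiv version of Fissler and Ziegel (2019). The formula for $\partial_2S$ in that proof omits the term $\phi_{12}\cdot(x_1-y)$. We do not use that proposition.

### 3.3. Translations

The squared loss is invariant under motions, so the first row of the table calls for a different example. We use the characteristic function and its gradient at a single frequency. Complex numbers count as two real components.

**Proposition 3.6.** *Let $G$ be the translation group of $\mathbb R^d$, and let $p\ge2$. On $\mathcal F_p$, consider $T(F)=\mathbb E_Ff(Y)$ with $f(y)=e^{\mathrm iy_1}(1,y)\in\mathbb C\times\mathbb C^d$. This functional is equivariant for the action $\rho(c)(a,b)=e^{\mathrm ic_1}(a,b+ac)$. The smallest number of auxiliary components in a regular $G$-invariant extension of $T$ is $d$.*

*Proof.* Equivariance follows from $f(y+c)=\rho(c)f(y)$. Let $F$ be the distribution of the sum of two independent uniform random vectors on $[-\pi,\pi]^d$. Then $T(F)=0$, and so $T(\tau_cF)=0$ for all $c$.

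Consider a regular extension, and suppose that $R(\tau_cF)=R(\tau_{c'}F)$. By Lemma 3.2, the positive definite matrix $Q=Q(\tau_cF)$ satisfies $Q=\rho(c'-c)Q\rho(c'-c)^\top$. Hence the powers of $\rho(c'-c)$ are bounded, which forces $c=c'$. Thus $c\mapsto R(\tau_cF)$ is a continuous injection of $\mathbb R^d$ into $\mathbb R^m$, and $m\ge d$.

For the converse, let $c$ act on $\mu\in\mathbb R^d$ by translation. The score
$$
\hat S(a,b,\mu,y)=|a-e^{\mathrm iy_1}|^2+\big|b-a\mu-(y-\mu)e^{\mathrm iy_1}\big|^2+|y-\mu|^2
$$
is then invariant. For fixed $\mu$, its first two terms are a positive definite quadratic form in $(a,b)-f(y)$, so its expectation is minimized at $(a,b)=T(F)$. The minimal value is
$$
\operatorname{Var}_F(e^{\mathrm iY_1})+\operatorname{Var}_F\big((Y-\mu)e^{\mathrm iY_1}\big)+\mathbb E_F|Y-\mu|^2,
$$
where $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. This is a strictly convex quadratic polynomial in $\mu$ with mixture-continuous coefficients. Its minimizer defines $R(F)$. Conditions (R1) and (R2) follow, and $J(F)$ is block diagonal and positive definite.

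The derivatives with respect to $(a,b)$ span the real components of $f-T(F)$. The derivative with respect to $\mu_j$ equals $-4y_j$ modulo these functions and the constants. So all of them are linearly independent, and (R3) holds. ∎

## 4. Quantile-based risk measures

### 4.1. A single auxiliary scale

Let $d=1$, and let $G$ be the group of maps $y\mapsto\lambda y+c$ with $\lambda>0$. The bound of Theorem 2.3 is two in this case. For an important family of functionals, one auxiliary component is enough.

Fix $n\ge1$ and levels $0=\alpha_0<\alpha_1<\dots<\alpha_{n+1}=1$. Let $w$ be a step function with integral one which takes the value $w_j\ge0$ on $(\alpha_j,\alpha_{j+1}]$. With $\mathrm{VaR}_u(F)=F^{-1}(u)$, consider
$$
L(F)=\int_0^1w(u)F^{-1}(u)\,\mathrm du,\qquad T=(\mathrm{VaR}_{\alpha_1},\dots,\mathrm{VaR}_{\alpha_n},L).
$$
This covers Expected Shortfall, finite mixtures of Expected Shortfalls, and Range Value at Risk, which includes the trimmed means. Let $\mathcal F$ consist of all $F\in\mathcal F_1$ with unique quantiles at the levels $\alpha_1,\dots,\alpha_n$ and with
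$$
V(F)=\int_0^1w(u)\big(F^{-1}(u)-L(F)\big)^2\,\mathrm du<\infty.
$$
For $1\le j\le n$, let $\ell_j(q,y)=(\mathbb 1\{y\le q\}-\alpha_j)(q-y)$ be the pinball loss, and put
$$
b_j=\max\Big\{\frac{\max_{i<j}w_i}{1-\alpha_j},\ \frac{\max_{i\ge j}w_i}{\alpha_j}\Big\}.
$$
The auxiliary scale is
$$
R(F)=\frac{D(F)+\sqrt{D(F)^2+4V(F)}}{2},\qquad D(F)=\sum_{j=1}^nb_j\,\mathbb E_F\ell_j\big(\mathrm{VaR}_{\alpha_j}(F),Y\big)>0.
$$
Finally, let $\chi_0(z)=\min(z,1)$ and $\chi_n(z)=\max(z,-1)$. For $0<j<n$, let $\chi_j=\chi$, where $\chi(z)=\max(-1,\min(z,1))$. Set
$$
\varphi_j(z)=w_j\int_0^z\chi_j(v)\,\mathrm dv,\qquad\Delta_j=\varphi_j-\varphi_{j-1}.
$$

**Theorem 4.1.** *For $q\in\mathbb R^n$, $e\in\mathbb R$ and $\sigma>0$, write $z=(y-e)/\sigma$ and $z_j=(q_j-e)/\sigma$. The scoring function*
$$
\begin{aligned}
\hat S(q,e,\sigma,y)={}&\log\sigma+\frac1\sigma\sum_{j=1}^nb_j\ell_j(q_j,y)+\varphi_0(z)\\
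&+\sum_{j=1}^n\Big(\mathbb 1\{y>q_j\}\big(\Delta_j(z)-\Delta_j(z_j)\big)+(1-\alpha_j)\Delta_j(z_j)\Big)
\end{aligned} \tag{4.1}
$$
*is strictly $\mathcal F$-consistent for $(T,R)$ on $\mathbb R^{n+1}\times(0,\infty)$ and has $G$-invariant score differences.*

*Proof.* Replacing $(q,e,\sigma,y)$ by $(\lambda q+c,\lambda e+c,\lambda\sigma,\lambda y+c)$ adds $\log\lambda$ to (4.1). This proves invariance. The score grows quadratically in $y$ only in a tail on which $w$ is positive, and at most linearly otherwise. So it is $\mathcal F$-integrable.

Fix $F\in\mathcal F$, and abbreviate $t_j=\mathrm{VaR}_{\alpha_j}(F)$ and $L=L(F)$, and likewise $D$, $V$ and $R$. We first minimize over $q$ for fixed $(e,\sigma)$. For $1\le j\le n$, put $g_j(z)=\Delta_j(z)+b_jz$. Since $\chi_j\ge\chi\ge\chi_{j-1}$,
$$
g_j'\ge b_j-|w_j-w_{j-1}|>0.
$$
The terms of (4.1) that involve $q_j$ add up to
$$
\big(g_j(z)-g_j(z_j)\big)_++(1-\alpha_j)g_j(z_j)-b_j(1-\alpha_j)z.
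$$
For an integrable random variable $X$, the function $c\mapsto\mathbb E(X-c)_++(1-\alpha)c$ is minimized exactly at the $\alpha$-quantiles of $X$, with minimum $\int_\alpha^1F_X^{-1}(u)\,\mathrm du$ (Rockafellar and Uryasev, 2002). As $g_j$ is continuous and strictly increasing, the unique optimal report is $q_j=t_j$. In the coordinates $\theta=1/\sigma$ and $\eta=e/\sigma$, the resulting expected score is
$$
P(\theta,\eta)=-\log\theta+D\theta+\sum_{j=0}^n\int_{\alpha_j}^{\alpha_{j+1}}\varphi_j\big(\theta F^{-1}(u)-\eta\big)\,\mathrm du.
$$
This function is convex and continuously differentiable.

By the choice of $b_j$,
$$
t_j-L\le\max_{i<j}w_i\;\mathbb E_F(t_j-Y)_+\le b_j\,\mathbb E_F\ell_j(t_j,Y)\le D.
$$
In the same way, $L-t_j\le\max_{i\ge j}w_i\;\mathbb E_F(Y-t_j)_+\le D$. Put $\zeta(u)=(F^{-1}(u)-L)/R$. It follows that
$$
\zeta(u)\le D/R\ \text{ for }u\le\alpha_n,\qquad\zeta(u)\ge-D/R\ \text{ for }u\ge\alpha_1. \tag{4.2}
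$$
Since $D\le R$, we have $\chi_j(\zeta(u))=\zeta(u)$ on $(\alpha_j,\alpha_{j+1})$ for every $j$. At $(\theta^*,\eta^*)=(1/R,L/R)$, we therefore find
$$
\partial_\eta P=-\int_0^1w\zeta\,\mathrm du=0,\qquad\partial_\theta P=-R+D+\frac VR=0.
$$
Hence $(\theta^*,\eta^*)$ minimizes $P$.

Because $-\log\theta$ is strictly convex, every minimizer has $\theta=\theta^*$. If $V>0$, then $D/R<1$ in (4.2). If $V=0$, then $\zeta=0$ almost everywhere on $\{w>0\}$. In either case, the truncations remain inactive on $\{w>0\}$ after a small change of $\eta$. Thus $\partial_\eta P(\theta^*,\eta^*+s)=s$ for small $|s|$. By convexity, the minimizer is unique. ∎

### 4.2. Expected Shortfall and Range Value at Risk

**Example 4.2.** For $\mathrm{ES}_\alpha(F)=\alpha^{-1}\int_0^\alpha F^{-1}(u)\,\mathrm du$, take $n=1$, $w_0=1/\alpha$ and $w_1=0$. Let $\omega(z)=z^2/2$ for $z\le1$, and $\omega(z)=z-1/2$ for $z>1$. Then (4.1) becomes
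$$
\begin{aligned}
\hat S(q,e,\sigma,y)={}&\log\sigma+\frac{(\mathbb 1\{y\le q\}-\alpha)(q-y)}{\alpha(1-\alpha)\sigma}+\omega\Big(\frac{q-e}\sigma\Big)\\
&+\frac{\mathbb 1\{y\le q\}}\alpha\Big(\omega\Big(\frac{y-e}\sigma\Big)-\omega\Big(\frac{q-e}\sigma\Big)\Big).
\end{aligned} \tag{4.3}
$$
It is strictly consistent for $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha,R)$. Here $D=(\mathbb E_FY-\mathrm{ES}_\alpha)/(1-\alpha)$, and $V$ is the variance of the lower $\alpha$-tail. Under its regularity conditions, Proposition 4.10(ii) of Fissler and Ziegel (2019) excludes an invariant score without auxiliary components. In that framework, the price of location-scale invariance for $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$ is therefore exactly one.

The building blocks of (4.3) are familiar. Up to a constant, its first two terms are the negative asymmetric Laplace log-likelihood, which Taylor (2019) used for VaR and ES. For fixed $\sigma$, it has the form of the tail scores of Fissler et al. (2024, Theorem 5.3). On the strip $e\le q<e+\sigma$, it is equivalent to the translation invariant score $S_c$ of Fissler and Ziegel (2019, Proposition 4.10) with $c=\sigma$. There, the width $c$ of the strip is fixed in advance, which restricts $\mathcal F$ and breaks scale invariance. Theorem 4.1 shows that the width can itself be elicited, and that the optimal width is always large enough.

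**Remark 4.3.** The score (4.3) requires a square integrable lower tail. Without this condition, two auxiliary components suffice. Indeed, let $\phi(e)=\log(1+\exp e)$ and
$$
S(q,e,y)=(\mathbb 1\{y\le q\}-\alpha)(q-y)+\phi'(e)\Big(e-q+\frac{(q-y)_+}\alpha\Big)-\phi(e)+\phi(y).
$$
This score is strictly consistent for $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$ on the distributions in $\mathcal F_1$ with a unique $\alpha$-quantile (Fissler and Ziegel, 2016, Corollary 5.5). It grows linearly in $y$. It is non-negative because $q-(q-y)_+/\alpha\le y$ and $\phi$ is increasing and convex. Hence Theorem 2.3 applies with $p=1$.

**Example 4.4.** For Range Value at Risk at levels $0<\alpha<\beta<1$, take $n=2$, $w_0=w_2=0$ and $w_1=1/(\beta-\alpha)$. Then $V$ is always finite. Thus (4.1) provides an invariant extension of $(\mathrm{VaR}_\alpha,\mathrm{VaR}_\beta,\mathrm{RVaR}_{\alpha,\beta})$ on all distributions in $\mathcal F_1$ with unique quantiles at these levels. One auxiliary scale removes both the obstruction to translation invariance and the obstruction to homogeneity found by Fissler and Ziegel (2021, Section 4).
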